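# Necessary and sufficient conditions for the consistency of the Whittle estimator for CARMA processes sampled at low frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the driving Lévy processes for which the Whittle estimator of an equidistantly sampled CARMA$(p,q)$ process is consistent. No symmetry or regular variation is assumed. For every $p\ge2$, every $q<p$ and every admissible parameter, the estimator is weakly consistent if and only if the driving process lies in the domain of attraction of the normal law. It is strongly consistent if and only if the variance is finite. For $\alpha$-stable noise with $\alpha<2$, its error is even bounded away from zero in probability. Inconsistency was previously known for two symmetric stable examples of order $p=2$. We also settle a conjecture on the estimator of García et al. (2011). Its moving average part is inconsistent outside the domain of attraction of the normal law, but its autoregressive part is consistent for every driving process.

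*AMS Subject Classification 2020:* Primary: 62F12, 62M10. Secondary: 60G10, 60G51.

*Keywords:* CARMA process, consistency, domain of attraction, Lévy process, periodogram, self-normalization, Whittle estimator

## 1 Introduction

A continuous-time ARMA (CARMA) process observed on a grid has the second order structure of an ARMA process, so Whittle's method is a natural way to estimate it. Fasen-Hartmann and Mayer (2020a) proved strong consistency when the driving Lévy process $L$ has finite variance. For ARMA processes with iid noise, the method also tolerates infinite variance (Mikosch et al., 1995).

Fasen-Hartmann and Mayer (2020b) discovered that CARMA processes behave differently. For symmetric $\alpha$-stable $L$ they showed that the normalized Whittle function has a random limit. They concluded that the estimator is consistent for Ornstein-Uhlenbeck processes but, in general, not for $p\ge2$. The negative statement rests on the numerical evaluation of a skewness parameter in one CARMA(2,0) and one CARMA(2,1) example. It leaves open which orders and parameters are affected, how likely the failure is, and which property of $L$ causes it.

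We answer these questions. Let $\sigma^2$ be the Gaussian variance and $\nu$ the Lévy measure of $L$, and put
$$\bar\nu(x)=\nu(\{|y|>x\}),\qquad V(x)=\sigma^2+\int_{|y|\le x}y^2\,\nu(dy),\qquad \tau(x)=\frac{x^2\bar\nu(x)}{V(x)}.$$
The condition $\tau(x)\to0$ as $x\to\infty$ characterizes the domain of attraction of the normal law (Doney and Maller, 2002). Our main result, Theorem 4.6, applies to every CARMA$(p,q)$ model with $p\ge2$ and unknown coefficients, and says the following.

- The Whittle estimator is weakly consistent if and only if $\tau(x)\to0$.
- It converges to the true parameter with probability one if $\mathbb E L_1^2<\infty$, and with probability zero otherwise.
- Its error is asymptotically bounded away from zero in probability if and only if $\liminf\tau(x)>0$.

There are no exceptional parameter values. Excluding them is hardest for $q=0$, where we reduce the question to rational interpolation of the logarithm.

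Fasen-Hartmann and Mayer (2020b) also conjectured that the indirect estimator of García et al. (2011) is inconsistent. Theorem 5.2 confirms this for $q\ge1$ and shows that the estimator is consistent for $q=0$.

Several ingredients have a history. Random limits for the sample autocorrelations of stable moving averages were found by Resnick et al. (1999), and Drapatz (2017) treated regularly varying noise. Mikosch and Straumann (2002) found a related failure of Whittle estimation in GARCH models. Our reduction leads to randomly weighted self-normalized sums, which were studied by Breiman (1965) and Kevei and Mason (2013). These sums are governed by the ratio of maximum to sum, for which see O'Brien (1980). The almost sure part adapts ideas of Kesten (1971) and Erickson (1973). Consistent estimators of a different type, based on characteristic functions, were given by Ljungdahl and Podolskij (2020) for certain stable CARMA(2,1) models.

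Section 2 introduces the model, and Section 3 recalls the finite variance theory. Section 4 contains the results on the Whittle estimator and Section 5 those on the estimator of García et al. (2011). Section 6 concludes. The limit theory for the sample autocovariance function is developed in the Appendix.

### Notation

For a $2\pi$-periodic function $F$ we write $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. In expressions such as $|\phi|^2$, a polynomial $\phi$ is evaluated at $e^{i\omega}$. The principal logarithm is $\operatorname{Log}$, and $\mathrm{Leb}$ is Lebesgue measure on $[0,1]$. The constant $\mathfrak C$ may change from line to line. Limits of $\tau(x)$ refer to $x\to\infty$.

## 2 Lévy driven CARMA processes

Throughout, $L$ is a two-sided Lévy process with the following properties.

**Assumption L.** $L$ is not deterministic and $\mathbb E\log^+|L_1|<\infty$. If $\mathbb EL_1^2<\infty$, then $\mathbb EL_1=0$.

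The logarithmic moment is the condition for a stationary CARMA process to exist (Brockwell and Lindner, 2009). No centering is required when the variance is infinite.

Let $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ and $c(z)=c_0z^q+\dots+c_q\not\equiv0$ be real polynomials with $q<p$, and let $\Delta>0$ be the sampling distance. We assume that
$$\text{every zero }\lambda\text{ of }a\text{ satisfies }\quad\Re\lambda<0,\quad|\Im\lambda|<\pi/\Delta,\quad c(\lambda)\ne0. \tag{2.1}$$
A change of the time unit multiplies the zeros of $a$ and $c$ by $\Delta$ and affects none of our conditions on $L$. We therefore take $\Delta=1$.

Let $A$ be the companion matrix of $a$, let $\mathbf c=(c_q,\dots,c_0,0,\dots,0)^\top$, and let $e_p$ be the $p$-th unit vector. The CARMA process is
$$Y_t=\mathbf c^\top X_t=\int_{(-\infty,t]}g(t-s)\,dL_s,\qquad X_t=\int_{(-\infty,t]}e^{A(t-s)}e_p\,dL_s,$$
with kernel $g(t)=\mathbf c^\top e^{At}e_p\mathbf 1_{[0,\infty)}(t)$. For some $\kappa>0$ we have $\|e^{At}\|\le\mathfrak Ce^{-\kappa t}$, $t\ge0$. For $t\ge0$ put
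$$\gamma(t)=\int_0^\infty g(u)g(u+t)\,du=\frac1{2\pi i}\oint e^{zt}s(z)\,dz,\qquad s(z)=\frac{c(z)c(-z)}{a(z)a(-z)}. \tag{2.2}$$
The contour lies in the open left half-plane and surrounds the zeros of $a$. The Fourier transform of $\gamma(|\cdot|)$ is $s(i\,\cdot)$.

Let $\mathcal E$ be the $p$-dimensional space of real solutions of $a(d/dt)x=0$ on $[0,\infty)$, and define
$$m_x(\omega)=\sum_{k\in\mathbb Z}x(|k|)e^{ik\omega},\qquad \mathcal M=\{m_x:x\in\mathcal E\},\qquad \phi(\zeta)=\det(I_p-\zeta e^{A}).$$
Then $\gamma\in\mathcal E$. If the variance is finite, $f:=m_\gamma$ is proportional to the spectral density of $(Y_k)_{k\in\mathbb N}$.

We call $u=\lceil t\rceil-t$ the *phase* of a jump of $L$ at time $t$. Such a jump adds a multiple of $(g(u+j))_{j\ge0}$ to the observations. The corresponding autocovariance function and spectrum are
$$\gamma^{[u]}(t)=\sum_{j\ge0}g(u+j)g(u+j+t),\qquad F_u(\omega)=m_{\gamma^{[u]}}(\omega)=\Big|\sum_{j\ge0}g(u+j)e^{ij\omega}\Big|^2 .$$
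The map $u\mapsto\gamma^{[u]}\in\mathcal E$ is quadratic in $e^{Au}e_p$. Hence it is real analytic and tends to $0$ as $u\to\infty$. Moreover, $\gamma=\int_0^1\gamma^{[u]}du$ and $f=\int_0^1F_u\,du$.

**Lemma 2.1.**

(i) *The map $x\mapsto|\phi|^2m_x$ is a bijection from $\mathcal E$ onto the real cosine polynomials of degree at most $p-1$.*

(ii) *The functions $\gamma^{[u]}$, $u\in[0,1]$, span $\mathcal E$. Equivalently, the $F_u$ span $\mathcal M$.*

(iii) *The function $f$ is strictly positive, and $\min_{u\in[0,1]}\langle F_u\rangle>0$.*

*Proof.* (i) By (2.1), distinct zeros $\lambda$ have distinct values $e^\lambda$. So $x\in\mathcal E$ is determined by $(x(k))_{k\ge0}$, and the map is injective. We have $\sum_{k\ge0}x(k)\zeta^k=b(\zeta)/\phi(\zeta)$ with $\deg b\le p-1$ and $b(0)=x(0)$. For $\zeta=e^{i\omega}$ this gives
$$|\phi|^2m_x=b(\zeta)\phi(1/\zeta)+b(1/\zeta)\phi(\zeta)-x(0)\phi(\zeta)\phi(1/\zeta).$$
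The terms in $\zeta^{\pm p}$ cancel. Both spaces have dimension $p$, so the map is bijective.

(ii) Suppose that a linear functional $\ell$ on $\mathcal E$ vanishes at $\gamma^{[u]}$ for $u\in[0,1]$. By analyticity it does so for all $u\ge0$. Since $\gamma^{[u]}-\gamma^{[u+1]}=g(u)\,g(u+\cdot)$ and the zeros of $g$ in $[0,\infty)$ are isolated, $\ell$ vanishes at all translates $g(u+\cdot)$. These span $\mathcal E$ because $a$ and $c$ are coprime. Thus $\ell=0$.

(iii) If $f(\omega)=0$, then $G_u=\sum_{j\ge0} g(u+j)e^{ij\omega}$ vanishes for $u\in[0,1]$, hence for all $u\ge0$. This forces $g(u)=G_u-e^{i\omega}G_{u+1}=0$ for all $u\geq 0$, a contradiction. Finally, $\langle F_u\rangle=\sum_{j\ge0}g(u+j)^2$ is continuous, and it is positive because $g(u+\cdot)\in\mathcal E\setminus\{0\}$. ∎

## 3 Whittle estimation under finite second moments

Consider a family $(a_\vartheta,c_\vartheta)_{\vartheta\in\Theta}$ of such polynomials. Objects without the index $\vartheta$ belong to the true parameter $\vartheta_0$. Put
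$$\Psi_\vartheta=\exp\langle\log f_\vartheta\rangle\,/f_\vartheta .$$
By Kolmogorov's formula, this is the squared gain $|\Pi^{(\Delta)}(e^{i\omega},\vartheta)|^2$ of the innovation filter used by Fasen-Hartmann and Mayer (2020a,b). Define
$$T_n(F)=\frac1{2n}\sum_{j=-n+1}^nF(\omega_j)\Big|\sum_{k=1}^nY_ke^{ik\omega_j}\Big|^2,\qquad\omega_j=\frac{\pi j}n .$$
Their adjusted Whittle function is $W_n(\vartheta)=T_n(\Psi_\vartheta)/n$. The *Whittle estimator* $\hat\vartheta_n$ is any measurable minimizer of $W_n$ over $\Theta$. We work throughout under the following conditions, which are implied by Assumption A of Fasen-Hartmann and Mayer (2020b).

**Assumption A.**

- (A1) $\Theta\subset\mathbb R^d$ is compact and has $\vartheta_0$ as an interior point.
- (A2) The coefficients of $a_\vartheta$ and $c_\vartheta$ are continuous on $\Theta$ and continuously differentiable near $\vartheta_0$.
- (A3) Condition (2.1) holds for all $\vartheta\in\Theta$.
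- (A4) The map $\vartheta\mapsto\Psi_\vartheta$ is injective.

We call the model *full* if $c_0=1$ and $\vartheta=(a_1,\dots,a_p,c_1,\dots,c_q)$. The normalization of $c_0$ is needed because $\Psi_\vartheta$ is unchanged when $c_\vartheta$ is multiplied by a constant. In a full model, (A4) follows from (A3) if the zeros of all $c_\vartheta$ have negative real parts. Indeed, $\Psi_\vartheta$ then determines $\gamma_\vartheta$ and $s_\vartheta$ up to a factor, and hence determines $a_\vartheta$ and $c_\vartheta$.

The functional $T_n$ is a positive measure on the circle, and
$$T_n(e^{\pm ik\,\cdot})=C_n(k):=\sum_{j=1}^{n-k}Y_jY_{j+k}\quad(0\le k<n),\qquad |T_n(F)|\le\|F\|_\infty C_n(0). \tag{3.1}$$
A compact set of continuous periodic functions, such as $\{\Psi_\vartheta:\vartheta\in\Theta\}$, has finite $\varepsilon$-nets consisting of trigonometric polynomials. By (3.1), limit relations for all normalized $C_n(k)$ therefore carry over to $T_n(F)$, uniformly on such sets.

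Set
$$w(\vartheta,u)=\langle\Psi_\vartheta F_u\rangle,\qquad \bar w(\vartheta)=\int_0^1w(\vartheta,u)\,du=e^{\langle\log f\rangle}\langle\Psi_\vartheta/\Psi_{\vartheta_0}\rangle .$$
Since $\langle\log\Psi_\vartheta\rangle=0$, Jensen's inequality and (A4) give
$$\bar w(\vartheta)>\bar w(\vartheta_0)\qquad\text{for }\vartheta\ne\vartheta_0. \tag{3.2}$$

**Theorem 3.1** (Fasen-Hartmann and Mayer, 2020a). *If $\mathbb EL_1^2<\infty$, then $\hat\vartheta_n\to\vartheta_0$ almost surely.*

Under the present assumptions this is seen as follows. The ergodic theorem gives $C_n(k)/n\to\mathbb E(L_1^2)\gamma(k)$ a.s. Hence $W_n\to\mathbb E(L_1^2)\bar w$ uniformly a.s., and (3.2) applies.

## 4 Whittle estimation for arbitrary driving Lévy processes

Without regular variation there may be no suitable deterministic normalization of $W_n$. We normalize by the quadratic variation instead. Write $j_t=L_t-L_{t-}$ and
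$$Q_n=\sigma^2n+\sum_{0<t\le n}j_t^2,\qquad \mu_n=\frac1{Q_n}\Big(\sigma^2n\,\mathrm{Leb}+\sum_{0<t\le n}j_t^2\,\delta_{\lceil t\rceil-t}\Big),\qquad R_n=\frac{\max_{0<t\le n}j_t^2}{Q_n}.$$
The probability measure $\mu_n$ describes how the quadratic variation is spread over the phases, and $R_n$ is the share of the largest jump. As $Q_n\to\infty$ a.s., the definitions on $\{Q_n=0\}$ are immaterial.

**Theorem 4.1.** *For every compact set $\mathcal K$ of continuous periodic functions,*
$$\sup_{F\in\mathcal K}\Big|\frac{T_n(F)}{Q_n}-\int\langle FF_u\rangle\,\mu_n(du)\Big|\xrightarrow{\ \mathbb P\ }0 .$$
*In particular, $nW_n(\vartheta)/Q_n-\int w(\vartheta,u)\,\mu_n(du)\to0$ in probability, uniformly on $\Theta$.*

*Proof.* For trigonometric polynomials this is Theorem A.1. That theorem also gives
$$C_n(0)/Q_n\le\max_{u\in[0,1]}\langle F_u\rangle+o_{\mathbb P}(1). \tag{4.1}$$
The approximation described after (3.1) completes the proof. ∎

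**Corollary 4.2.** *Let $\bar\nu$ be regularly varying with index $-\alpha\in(-2,0)$, and let $n\bar\nu(b_n)\to1$. Let $S$ be the subordinator with $\mathbb Ee^{-tS_1}=\exp(-\Gamma(1-\alpha/2)t^{\alpha/2})$. Then*
$$nb_n^{-2}W_n\xrightarrow{\ \mathcal D\ }\int_0^1w(\cdot,u)\,dS_u\qquad\text{in }(\mathcal C(\Theta),\|\cdot\|_\infty).$$

*Proof.* The Gaussian part and the jumps of modulus at most one contribute $O_{\mathbb P}(n)=o_{\mathbb P}(b_n^2)$ to $Q_n\mu_n$. The remaining part of $b_n^{-2}Q_n\mu_n$ has, at a continuous $h\ge0$, the Laplace functional
$$\exp\Big(-n\int_0^1\!\int_{|y|>1}\big(1-e^{-h(u)y^2/b_n^2}\big)\,\nu(dy)\,du\Big).$$
By Karamata's Tauberian theorem and dominated convergence, this tends to $\exp(-\Gamma(1-\alpha/2)\int_0^1h^{\alpha/2}du)$. So $b_n^{-2}Q_n\mu_n$ converges in distribution to $dS$. Now use Theorem 4.1 and the continuous mapping theorem. ∎

For symmetric stable $L$, Corollary 4.2 is Theorem 4.1 of Fasen-Hartmann and Mayer (2020b).

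### 4.1 Whittle estimation for Ornstein-Uhlenbeck processes

**Proposition 4.3.** *Suppose that $w(\vartheta,u)=k(\vartheta)w(\vartheta_0,u)$ on $\Theta\times[0,1]$ for some function $k$. Then $\hat\vartheta_n\to\vartheta_0$ in probability for every $L$. The hypothesis holds if $p=1$.*

*Proof.* Integration over $u$ gives $k=\bar w/\bar w(\vartheta_0)$. By (3.2), this continuous function has the unique minimizer $\vartheta_0$. By Lemma 2.1(iii), $\int w(\vartheta_0,u)\mu_n(du)$ is bounded below by a positive constant. So Theorem 4.1 yields consistency. If $p=1$ and $a(z)=z-\lambda$, then $F_u=e^{2\lambda u}F_0$, which gives the factorization. ∎

### 4.2 Whittle estimation for CARMA processes of higher order

The key condition is that the score depends on the phase:
$$u\mapsto\nabla_\vartheta w(\vartheta_0,u)\quad\text{does not vanish identically on }[0,1]. \tag{S}$$
We first show that (S) holds in every full model with $p\ge2$. For a direction $v\in\mathbb R^d$, a dot denotes the derivative at $\vartheta_0$ in that direction.

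**Proposition 4.4.**

(i) *Suppose that, for some direction, $\dot a=0$ and $\dot c(z)c(-z)+c(z)\dot c(-z)$ is not a constant multiple of $c(z)c(-z)$. Then $\dot w(\vartheta_0,\cdot)\not\equiv0$, so that (S) holds.*

(ii) *Let $q\le p-2$, and let $\chi$ be a non-constant real divisor of $a$ which is coprime to $c(-z)$. Suppose that for every real polynomial $b$ with $\deg b<\deg\chi$ there is a direction with $\dot a=ba/\chi$ and $\dot c=0$. Then (S) holds.*

(iii) *Condition (S) holds in every full model with $p\ge2$.*

*Proof.* We have $\dot\Psi=-\Psi_{\vartheta_0}(\dot f/f-\langle\dot f/f\rangle)$. By Lemma 2.1(ii), $\dot w(\vartheta_0,\cdot)\equiv0$ is therefore equivalent to
$$\langle\dot f\,m/f^2\rangle=\langle\dot f/f\rangle\,\langle m/f\rangle\qquad\text{for all }m\in\mathcal M. \tag{4.2}$$

(i) Since $\dot a=0$, formula (2.2) gives $\dot\gamma\in\mathcal E$ and $\dot f\in\mathcal M$. If (4.2) held, the choice $m=\dot f$ would give $\langle(\dot f/f)^2\rangle=\langle\dot f/f\rangle^2$. Then $\dot f$ is a multiple of $f$. By Lemma 2.1(i), $\dot\gamma$ is a multiple of $\gamma$, and so $\dot s$ is a multiple of $s$. This was excluded.

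(ii) Suppose that (4.2) holds in all directions. We construct a rational function which interpolates the logarithm at too many points. Let $d_\lambda$ denote the multiplicity of a zero $\lambda$ of $a$.

*Step 1: the rational function.* The form $\langle m\tilde m/f^2\rangle$ is an inner product on $\mathcal M$. Hence there is an $m_*\in\mathcal M$ such that $\rho=m_*/f^2$ satisfies
$$\langle\rho\,m_x\rangle=\rho_0x(0)+2\sum_{k\ge1}\rho_kx(k)=x'(0),\qquad x\in\mathcal E, \tag{4.3}$$
where $\rho_k=\rho_{-k}\in\mathbb R$ are the Fourier coefficients of $\rho$. They decay geometrically, so $r(\zeta)=\rho_0+2\sum_{k\ge1}\rho_k\zeta^k$ is holomorphic near the closed unit disc.

By Lemma 2.1 and the Fejér-Riesz theorem, $f=|\beta|^2/|\phi|^2$, where $\beta$ is a real polynomial of degree at most $p-1$ without zeros in the closed disc. Also $m_*=P(e^{i\omega})/|\phi|^2$, where $P$ is a Laurent polynomial with powers between $-(p-1)$ and $p-1$. On the unit circle $r(\zeta)+r(1/\zeta)=2\rho$. Thus $N=\beta^2r$ satisfies
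$$N(\zeta)=\frac{2P(\zeta)\phi(\zeta)\phi(1/\zeta)}{\beta(1/\zeta)^2}-\beta(\zeta)^2r(1/\zeta). \tag{4.4}$$
The right side is holomorphic near $\{|\zeta|\ge1\}$ and is $O(|\zeta|^{2p-1})$ at infinity. So $N$ extends to a real polynomial of degree at most $2p-1$, and (4.4) holds for $|\zeta|\ge1$.

*Step 2: $2p$ zeros.* Put $H(z)=r(e^z)-z$ for $\Re z<0$, and
$$G(\zeta)=N(\zeta)-\beta(\zeta)^2\operatorname{Log}\zeta,\qquad\zeta\in\mathbb C\setminus(-\infty,0].$$
Apply (4.3) to the real and imaginary parts of $x(t)=t^le^{\lambda t}$, $0\le l<d_\lambda$. This gives $H^{(l)}(\lambda)=0$. As $|\Im\lambda|<\pi$, the function $G$ vanishes at $e^\lambda$ to order at least $d_\lambda$. For $|\zeta|>1$, (4.4) gives
$$G(\zeta)=\frac{2P(\zeta)\phi(\zeta)\phi(1/\zeta)}{\beta(1/\zeta)^2}-\beta(\zeta)^2H(-\operatorname{Log}\zeta).$$
Both terms vanish at $e^{-\lambda}$ to order at least $d_\lambda$. So $G$ has at least $2p$ zeros, counted with multiplicity.

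*Step 3: an additional zero.* Since $q\le p-2$, we have $g_\vartheta(0)=0$. Hence $\gamma_\vartheta'(0)=-g_\vartheta(0)^2/2=0$ for all $\vartheta$, and (2.2) gives $\oint z\,\dot s(z)\,dz=0$. By (4.3) we also have $\langle m_*/f\rangle=\langle\rho f\rangle=\gamma'(0)=0$. So (4.2) with $m=m_*$ yields
$$0=\langle\rho\dot f\rangle=\rho_0\dot\gamma(0)+2\sum_{k\ge1}\rho_k\dot\gamma(k)=\frac1{2\pi i}\oint r(e^z)\,\dot s(z)\,dz .$$
Therefore $\oint H\dot s\,dz=0$. In the direction belonging to $b$,
$$\dot s(z)=-s(z)\Big(\frac{b(z)}{\chi(z)}+\frac{b(-z)}{\chi(-z)}\Big).$$
By Step 2, $Hs$ is holomorphic in the left half-plane, and so is $b(-z)/\chi(-z)$. Hence $\oint Hs\,b/\chi\,dz=0$ for all real $b$ with $\deg b<\deg\chi$, and by linearity for all complex ones.

Let $\lambda$ be a zero of $\chi$ and take $b=\chi/(z-\lambda)$. We obtain $(Hs)(\lambda)=0$. Since $c(\lambda)c(-\lambda)\ne0$, the pole of $s$ at $\lambda$ has order exactly $d_\lambda$. Thus $H$ vanishes at $\lambda$, and $G$ at $e^\lambda$, to order at least $d_\lambda+1$.

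*Step 4: the contradiction.* We use a contour argument familiar from Padé approximation. With products taken over distinct zeros, let
$$D(\zeta)=\prod_{a(\lambda)=0}(\zeta-e^\lambda)^{d_\lambda}(\zeta-e^{-\lambda})^{d_\lambda}\prod_{\chi(\lambda)=0}(\zeta-e^\lambda).$$
This polynomial is real, has degree at least $2p+1$, and has no zero in $(-\infty,0]$. The function $G/D$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It is $O(|\zeta|^{-2})$ at infinity and $O(|\log|\zeta||)$ at zero. Integrate it along a keyhole contour around $(-\infty,0]$. In the limit only the jump of $\operatorname{Log}$ remains, so
$$\int_{-\infty}^0\frac{\beta(t)^2}{D(t)}\,dt=0 .$$
This is impossible, since $D$ has constant sign on $(-\infty,0]$ and $\beta\not\equiv0$.

(iii) If $q=0$, apply (ii) with $\chi=a$. Let $q\ge1$, $\dot a=0$ and $\deg\dot c<q$. The polynomial in (i) has degree less than $2q$, so it suffices to make it non-zero.

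For $q\ge2$, the choices $\dot c=1$ and $\dot c=z$ give $c(z)+c(-z)$ and $z(c(-z)-c(z))$, which cannot both vanish. For $q=1$, the choice $\dot c=1$ gives $2c_1$. If $c_1=0$, the polynomials $z+\varepsilon$ and $z-\varepsilon$ would lead to the same $\Psi$, contrary to (A1) and (A4). ∎

Under (S), the estimation error is small exactly when the largest jump carries a small share of the quadratic variation.

**Proposition 4.5.** *Suppose that (S) holds. Then*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(|\hat\vartheta_n-\vartheta_0|>\varepsilon,\ R_n\le\delta)=0\quad\text{for every }\varepsilon>0, \tag{4.5}$$
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P(|\hat\vartheta_n-\vartheta_0|\le\varepsilon,\ R_n\ge\delta)=0\quad\text{for every }\delta>0. \tag{4.6}$$

*Proof.* By (3.2) and compactness, there is an $\eta>0$ such that $|\hat\vartheta_n-\vartheta_0|>\varepsilon$ implies $\|nW_n/Q_n-\bar w\|_\infty\ge\eta$. Expanding $F_u$ in a basis of $\mathcal M$ gives $w(\vartheta,u)=\sum_{l=1}^pw_l(\vartheta)h_l(u)$ with continuous $w_l$ and $h_l$. Now (4.5) follows from Theorem 4.1 and Lemma A.2(i), applied to $h_1,\dots,h_p$.

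For (4.6), choose a coordinate $l$ with $h:=\partial_lw(\vartheta_0,\cdot)\not\equiv0$. The function $h$ is analytic. It is not constant, because $\int_0^1h\,du=\partial_l\bar w(\vartheta_0)=0$.

If $|\hat\vartheta_n-\vartheta_0|\le\varepsilon$ and $\varepsilon$ is small, then $\hat\vartheta_n$ is an interior minimizer, so $T_n(\partial_l\Psi_{\hat\vartheta_n})=0$. By (3.1),
$$|T_n(\partial_l\Psi_{\vartheta_0})|\le\eta_\varepsilon C_n(0),\qquad\eta_\varepsilon=\sup_{|\vartheta-\vartheta_0|\le\varepsilon}\|\partial_l\Psi_\vartheta-\partial_l\Psi_{\vartheta_0}\|_\infty .$$
On this event, Theorem 4.1 and (4.1) give $|\int h\,d\mu_n|\le\mathfrak C\eta_\varepsilon+o_{\mathbb P}(1)$. Since $\eta_\varepsilon\to0$ as $\varepsilon\downarrow0$, Lemma A.2(ii) yields (4.6). ∎

**Theorem 4.6.** *Let Assumptions L and A hold. Suppose that the model is a full CARMA$(p,q)$ model with $p\ge2$ or, more generally, that it satisfies (S).*

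(a) *$\hat\vartheta_n\to\vartheta_0$ in probability if and only if $\tau(x)\to0$.*

(b) *$\mathbb P(\hat\vartheta_n\to\vartheta_0)$ equals $1$ if $\mathbb EL_1^2<\infty$ and equals $0$ otherwise.*

(c) *If $\liminf\tau(x)>0$, then*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P(|\hat\vartheta_n-\vartheta_0|\le\varepsilon)=0. \tag{4.7}$$
*If $\liminf\tau(x)=0$, then $\hat\vartheta_n\to\vartheta_0$ in probability along a deterministic subsequence.*

*Proof.* By Proposition 4.4(iii), (S) holds in either case. By Proposition 4.5, along any subsequence, $\hat\vartheta_n\to\vartheta_0$ in probability if and only if $R_n\to0$ in probability. Moreover, (4.6) implies (4.7) whenever $1/R_n=O_{\mathbb P}(1)$. So (a) and (c) follow from Lemma A.3.

The first half of (b) is Theorem 3.1. Let $\mathbb EL_1^2=\infty$, and choose $u\in(0,1)$ with $\nabla_\vartheta w(\vartheta_0,u)\ne0$. By Proposition A.4 and (3.1), almost every path has a subsequence along which positive multiples of $W_n$ converge uniformly to $w(\cdot,u)$. If $\hat\vartheta_n\to\vartheta_0$ on such a path, then $\vartheta_0$ minimizes $w(\cdot,u)$. This contradicts the choice of $u$. ∎

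**Example 4.7.** If $\bar\nu$ is regularly varying with index $-\alpha\in(-2,0]$, Karamata's theorem gives $\tau(x)\to(2-\alpha)/\alpha\in(0,\infty]$. So (4.7) holds, in particular for all non-Gaussian stable processes.

If $\bar\nu(x)\sim x^{-2}$, then $V(x)\sim2\log x$ and $\tau(x)\to0$. The estimator is then weakly consistent, although it almost surely does not converge to $\vartheta_0$.

**Example 4.8.** The CARMA(2,0) example of Fasen-Hartmann and Mayer (2020b) has $a_\vartheta(z)=(z-\vartheta)(z+2)$. Its constant moving average polynomial may be replaced by $1$ without changing $\Psi_\vartheta$. Proposition 4.4(ii) then applies with $\chi(z)=z-\vartheta_0$. Their CARMA(2,1) example is covered by Proposition 4.4(i).

**Remark 4.9.** Some condition on the parametrization is needed for every $p\ge2$. Start from a full CARMA$(p,p-1)$ model in which the zeros of $c$ have negative real parts. Let $\mathcal M_0=\{m\in\mathcal M:\langle\Psi_{\vartheta_0}m\rangle=0\}$, so that $\mathcal M=\mathbb Rf\oplus\mathcal M_0$. Let $K(\vartheta)$ be the restriction of $m\mapsto\langle\Psi_\vartheta m\rangle$ to $\mathcal M_0$.

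As $c(z)$ and $c(-z)$ are coprime, Proposition 4.4(i) applies to every direction with $\dot a=0$ and $\dot c\ne0$. Since $\langle\dot\Psi f\rangle=0$, this gives $\dot K\ne0$. So the derivative of $K$ with respect to $(c_1,\dots,c_{p-1})$ is invertible, and $K=0$ locally defines $c$ as a smooth function of $a$.

In the resulting $p$-parameter model, the functionals $\langle\Psi_\vartheta\,\cdot\rangle$ on $\mathcal M$ are proportional. By Proposition 4.3, the Whittle estimator in this model is consistent for every $L$.

## 5 The estimator of García, Klüppelberg and Müller

We use this estimator in the form described in Section 5 of Fasen-Hartmann and Mayer (2020b). Let $\mathcal P$ be the set of pairs $(\psi,\beta)$ of real polynomials with $\psi(0)=\beta(0)=1$, $\deg\psi\le p$, $\deg\beta\le p-1$ and no zeros in the closed unit disc. Let $\Gamma_n$ be the $n\times n$ matrix with entries $\langle|\beta/\psi|^2e^{i(j-l)\omega}\rangle$. Gaussian maximum likelihood estimation of an ARMA$(p,p-1)$ model from $y\in\mathbb R^n$ minimizes
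$$D_n(\psi,\beta;y)=(\det\Gamma_n)^{1/n}\,y^\top\Gamma_n^{-1}y .$$
The estimator has three steps.

1. Take $y=(Y_1,\dots,Y_n)^\top$. As the infimum over $\mathcal P$ need not be attained, let $(\hat\phi_n,\hat\beta_n)\in\mathcal P$ be measurable with $D_n(\hat\phi_n,\hat\beta_n;y)\le\inf_{\mathcal P}D_n+1$.
2. Let $\hat a_n$ be the monic polynomial with zeros $-\operatorname{Log}\zeta$, where $\zeta$ runs through the zeros of $\hat\phi_n$.
3. Let $\hat c_n$ be monic of degree $q$ such that the spectra $|\hat\phi_n|^2f_{\hat a_n,\hat c_n}$ and $|\hat\beta_n|^2$ have the same autocorrelations at lags $1,\dots,q$.

If a step cannot be carried out, its error is counted as infinite.

For $x\in\mathcal E$, let $\ell_\lambda(x)$ be the coefficient of $t^{d_\lambda-1}e^{\lambda t}$ in $x(t)$. Let $\mathcal E_+$ be the set of $x$ with $m_x\ge0$ and $\ell_\lambda(x)\ne0$ for all zeros $\lambda$ of $a$. For $x\in\mathcal E_+$, Lemma 2.1(i) and the Fejér-Riesz theorem give
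$$m_x=v_x|\beta_x|^2/|\phi|^2,$$
where $v_x>0$, $\beta_x(0)=1$, $\deg\beta_x\le p-1$, and $\beta_x$ has no zeros in the open disc. As a rational function of $\zeta=e^{i\omega}$, $m_x$ has a pole of order $d_\lambda$ at $e^{-\lambda}$. Hence $\beta_x$ and $\phi$ are coprime.

The next lemma is deterministic. Its proof follows the method of Hannan (1973); see also Brockwell and Davis (1991, Section 10.8).

**Lemma 5.1.** *Let $n\to\infty$ along a subsequence, and let $y=y^{(n)}\in\mathbb R^n$ and $x\in\mathcal E_+$. Suppose that, for each fixed $k\ge0$,*
$$\sum_jy_jy_{j+k}\to x(k),\qquad y_{1+k}\to0,\qquad y_{n-k}\to0 .$$
*If $(\psi_n,\beta_n)\in\mathcal P$ and $D_n(\psi_n,\beta_n;y)\le\inf_{\mathcal P}D_n+o(1)$, then $(\psi_n,\beta_n)\to(\phi,\beta_x)$.*

*Proof.* Write $\tilde y=\sum_jy_je^{ij\omega}$. Then $\langle F|\tilde y|^2\rangle\to\langle Fm_x\rangle$ for continuous periodic $F$. We have
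$$y^\top\Gamma_n^{-1}y=\max_{b\in\mathbb R^n}\big\langle2\Re(\tilde b\,\overline{\tilde y})-|\beta/\psi|^2|\tilde b|^2\big\rangle\le\big\langle|\psi/\beta|^2|\tilde y|^2\big\rangle. \tag{5.1}$$
The determinant of $\Gamma_n$ is a product of prediction variances which decrease to $1$. So $\det\Gamma_n\ge1$, and $(\det\Gamma_n)^{1/n}\to1$ for fixed $(\psi,\beta)$. Inserting $(\phi,\beta_x(r\,\cdot))$ with $0<r<1$ gives
$$\limsup D_n(\psi_n,\beta_n;y)\le v_x\langle|\beta_x/\beta_x(r\,\cdot)|^2\rangle .$$
The integrand is at most $4^{p-1}$, so the right side tends to $v_x$ as $r\uparrow1$.

The set $\mathcal P$ is bounded. Pass to a subsequence with $(\psi_n,\beta_n)\to(\psi,\beta)$. Let $\chi$ be a real cosine polynomial of degree $l$, and let $y'$ be $y$ with its first and last $l+p$ entries set to zero. Then $\|y-y'\|\to0$, and $\tilde b=\chi|\psi_n|^2\tilde y'$ is admissible in (5.1). In the limit,
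$$v_x\ge\big\langle(2\chi-\chi^2|\beta|^2)\,|\psi|^2m_x\big\rangle .$$
Let $\chi$ tend uniformly to $(|\beta|^2+\eta)^{-1}$, for which $2\chi-\chi^2|\beta|^2\ge\chi$. Then let $\eta\downarrow0$. This gives $\langle|\psi\beta_x|^2/|\beta\phi|^2\rangle\le1$.

All four polynomials equal $1$ at zero and have no zeros in the open disc. So the logarithm of the integrand has mean zero, and Jensen's inequality forces $|\psi\beta_x|=|\beta\phi|$ on the circle. Such polynomials are determined by their modulus on the circle, whence $\psi\beta_x=\beta\phi$. Since $\beta_x$ and $\phi$ are coprime and $\deg\psi\le p=\deg\phi$, we get $\psi=\phi$ and $\beta=\beta_x$. ∎

**Theorem 5.2.** *Let Assumption L and (2.1) hold. Let $c$ be monic of degree $q$, with $c(-\lambda)\ne0$ for all zeros $\lambda$ of $a$.*

(a) *$\hat a_n\to a$ in probability. In particular, for $q=0$ the estimator is consistent for every $L$.*

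(b) *Let $q\ge1$. If $\hat c_n\to c$ in probability, then $\tau(x)\to0$. If $\liminf\tau(x)>0$, then $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb P(|\hat c_n-c|\le\varepsilon)=0$.*

The condition on $c(-\lambda)$ is automatic if $c$ has no zeros in the open right half-plane.

*Proof.* (a) Put $x_n=\int\gamma^{[u]}\mu_n(du)$. These elements of $\mathcal E$ are uniformly bounded and satisfy $m_{x_n}\ge0$.

The function $h_\lambda(u)=\ell_\lambda(\gamma^{[u]})$ is analytic and tends to $0$ as $u\to\infty$. By (2.2) and $c(\lambda)c(-\lambda)\ne0$, we have $\int_0^1h_\lambda\,du=\ell_\lambda(\gamma)\ne0$. So $h_\lambda$ is not constant. Use Lemma A.2(i) on $\{R_n\le\delta\}$ and Lemma A.2(ii) on $\{R_n\ge\delta\}$, and let $\delta\downarrow0$. This gives
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P(|\ell_\lambda(x_n)|\le\eta)=0 .$$
Thus there are compact sets $\mathcal K\subset\mathcal E_+$ for which $\liminf_n\mathbb P(x_n\in\mathcal K)$ is arbitrarily close to one.

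Let $\varrho(x)=\langle|\phi|^2m_x\cos\omega\rangle/\langle|\phi|^2m_x\rangle$, and let $\hat\varrho_n=\langle|\hat\beta_n|^2\cos\omega\rangle/\langle|\hat\beta_n|^2\rangle$. We claim that
$$\hat\phi_n\xrightarrow{\ \mathbb P\ }\phi,\qquad\hat\varrho_n-\varrho(x_n)\xrightarrow{\ \mathbb P\ }0. \tag{5.2}$$
By Theorem A.1 and stationarity, every subsequence has a further subsequence along which, almost surely and for all $k$,
$$C_n(k)/Q_n-x_n(k)\to0,\qquad (Y_{1+k}^2+Y_{n-k}^2)/Q_n\to0,\qquad Q_n\to\infty.$$
Fix such a path. Any infinite set of these indices with $x_n\in\mathcal K$ contains a sequence with $x_n\to x\in\mathcal K$. Along it, Lemma 5.1 with $y_j=Y_j/\sqrt{Q_n}$ gives $\hat\phi_n\to\phi$ and $\hat\varrho_n\to\varrho(x)=\lim\varrho(x_n)$. Hence
$$\mathbf 1_{\{x_n\in\mathcal K\}}\big(|\hat\phi_n-\phi|+|\hat\varrho_n-\varrho(x_n)|\big)\xrightarrow{\ \mathbb P\ }0,$$
which proves (5.2). By (2.1), the map in step 2 is defined and continuous near $\phi$. So (a) follows.

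(b) Let $h(u)=\langle|\phi|^2F_u\,(\cos\omega-\varrho(\gamma))\rangle$. This function is analytic, and $\int_0^1h\,du=0$. Since $p\ge2$, Lemma 2.1 shows that $\cos\omega-\varrho(\gamma)$ lies in the span of the functions $|\phi|^2F_u$. Hence $h\not\equiv0$, and $h$ is not constant. Also $|\int h\,d\mu_n|\le\mathfrak C|\varrho(x_n)-\varrho(\gamma)|$.

On $\{|\hat c_n-c|\le\varepsilon\}$, the lag-one equation of step 3, continuity and (5.2) give $|\varrho(x_n)-\varrho(\gamma)|\le\eta_\varepsilon+o_{\mathbb P}(1)$, with constants $\eta_\varepsilon\to0$ as $\varepsilon\downarrow0$. By Lemma A.2(ii), relation (4.6) holds with $\hat c_n-c$ in place of $\hat\vartheta_n-\vartheta_0$. Lemma A.3 completes the proof. ∎

In particular, the poor simulation results reported for this estimator in a CARMA(2,0) model by Fasen-Hartmann and Mayer (2020b, Table 3) do not persist asymptotically, provided the likelihood is maximized globally.

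## 6 Conclusion

The periodogram of a sampled CARMA process reflects the random spectrum $\int F_u\,\mu_n(du)$, whereas the Whittle function is designed for $\int_0^1F_u\,du$. For $p\ge2$ the two agree asymptotically exactly when no single jump carries a substantial share of the quadratic variation. In a full model, the Whittle estimator always reacts to the difference. The boundary for weak consistency is therefore the domain of attraction of the normal law, and the boundary for strong consistency is finite variance.

All the spectra $F_u$ have the same autoregressive part. An unrestricted ARMA fit can absorb the randomness in its moving average part, and so it recovers $a$ for every driving process.

## A Asymptotic behaviour of the sample autocovariance function

If $\mathbb EL_1^2<\infty$, the strong law of large numbers gives, almost surely,
$$Q_n/n\to\mathbb EL_1^2,\qquad R_n\to0,\qquad\int h\,d\mu_n\to\int_0^1h\,du \tag{A.1}$$
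for each continuous $h$.

If $\mathbb EL_1^2=\infty$, we use the following construction. Call a jump *large* if its modulus exceeds one, and let $L'$ be $L$ with the large jumps removed. List the large jumps in $(0,n]$ in random order, with sizes $J_1,\dots,J_N$, times $t_1,\dots,t_N$ and phases $U_1,\dots,U_N$. Let $\mathcal G_n=\sigma(L',N,J_1,\dots,J_N)$. Given $\mathcal G_n$, the $t_i$ are iid uniform on $(0,n]$, so the $U_i$ are iid uniform on $[0,1)$. Both $Q_n$ and $R_n$ are $\mathcal G_n$-measurable.

Put $A_n=\sum_i|J_i|$ and $B_n=\sum_iJ_i^2$. Almost surely,
$$B_n/n\to\infty,\qquad B_n/Q_n\to1,\qquad A_n^2/(nB_n)\to0. \tag{A.2}$$
The first two relations follow from the strong law. For the third, let $N_K$ count the jumps in $(0,n]$ of modulus above $K>1$. Then $A_n\le KN+(N_KB_n)^{1/2}$. So $\limsup A_n/(nB_n)^{1/2}\le\bar\nu(K)^{1/2}$, and we let $K\to\infty$.

**Theorem A.1.** *For every $k\ge0$,*
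$$\frac{C_n(k)}{Q_n}-\int\gamma^{[u]}(k)\,\mu_n(du)\xrightarrow{\ \mathbb P\ }0 .$$

*Proof.* For finite variance, use (A.1) and the ergodic theorem. Otherwise put $\hat Y_j=\sum_iJ_ig(j-t_i)$ for $j\in\mathbb Z$, which vanishes for $j\le0$. For $1\le j\le n$,
$$Y_j-\hat Y_j=\mathbf c^\top e^{Aj}X_0+\int_{(0,j]}g(j-t)\,dL'_t .$$
The integrals have bounded second moments. Hence $\sum_{j=1}^n(Y_j-\hat Y_j)^2=O_{\mathbb P}(n)=o_{\mathbb P}(Q_n)$. Furthermore,
$$\mathbb E\Big[\Big(\sum_{j>n}\hat Y_j^2\Big)^{1/2}\,\Big|\,\mathcal G_n\Big]\le\mathfrak C\,\mathbb E\Big[\sum_i|J_i|e^{-\kappa(n-t_i)}\,\Big|\,\mathcal G_n\Big]\le\frac{\mathfrak CA_n}n .$$
By (A.2), the sequences $(Y_j\mathbf 1_{\{1\le j\le n\}})_j$ and $(\hat Y_j)_j$ therefore have $\ell^2$-distance $o_{\mathbb P}(Q_n^{1/2})$. Next,
$$\sum_j\hat Y_j\hat Y_{j+k}=\sum_iJ_i^2\gamma^{[U_i]}(k)+\sum_{i\ne l}J_iJ_l\sum_jg(j-t_i)g(j+k-t_l).$$
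We have $\mathbb E[|g(j+k-t_l)|\mid\mathcal G_n,t_i]\le\|g\|_{L^1}/n$ for $l\ne i$, and $\sum_j|g(j-t_i)|\le\mathfrak C$. So the modulus of the last term has conditional mean at most $\mathfrak CA_n^2/n=o(Q_n)$. By (A.2), the first term equals $Q_n\int\gamma^{[u]}(k)\mu_n(du)+o(Q_n)$.

In particular $\sum_j\hat Y_j^2=O_{\mathbb P}(Q_n)$. The Cauchy-Schwarz inequality now transfers the expansion to $C_n(k)$. ∎

**Lemma A.2.** *Let $h:[0,1]\to\mathbb C$ be continuous, and put $\bar h=\int_0^1h\,du$.*

(i) *For $\eta,\delta>0$, $\ \limsup_n\mathbb P(|\int h\,d\mu_n-\bar h|>\eta,\ R_n\le\delta)\le4\delta\|h\|_\infty^2/\eta^2$.*

(ii) *If $h$ is analytic and not constant, then $\lim_{\eta\downarrow0}\limsup_n\mathbb P(|\int h\,d\mu_n|\le\eta,\ R_n\ge\delta)=0$ for every $\delta>0$.*

*Proof.* For finite variance, both claims follow from (A.1). Let the variance be infinite.

(i) By (A.2), $\int h\,d\mu_n-\bar h=Q_n^{-1}\sum_iJ_i^2(h(U_i)-\bar h)+o(1)$. Given $\mathcal G_n$, the main term is centered and has variance at most $\|h\|_\infty^2R_n$. Apply Chebyshev's inequality.

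(ii) We may assume $N\ge1$. Condition on $\mathcal G_n$ and on all phases except the phase $U$ of the first listed jump of maximal modulus. Then $\int h\,d\mu_n$ equals $R_nh(U)$ plus a constant. On $\{R_n\ge\delta\}$, the conditional probability is thus at most
$$\sup_{z\in\mathbb C}\mathrm{Leb}\{u:|h(u)-z|\le\eta/\delta\}.$$
This tends to $0$ as $\eta\downarrow0$, because the law of $h(U)$ has no atoms. ∎

The next lemma is a Lévy process version of classical results on the ratio of maximum to sum (Breiman, 1965; O'Brien, 1980). We include a proof for completeness.

**Lemma A.3.**

(i) *$R_n\to0$ in probability if and only if $\tau(x)\to0$.*

(ii) *If $\liminf\tau(x)=0$, then $R_n\to0$ in probability along a subsequence.*

(iii) *If $\liminf\tau(x)>0$, then $1/R_n=O_{\mathbb P}(1)$.*

*Proof.* Let $Q_n(x)$ be $Q_n$ without the jumps of modulus above $x$, and put $K=nV(x)/x^2$. Then $Q_n(x)$ has mean $Kx^2$ and variance at most $Kx^4$. The expected number of omitted jumps is $K\tau(x)$. Chebyshev's inequality gives
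$$\mathbb P(R_n>2/K)\le K\tau(x)+4/K. \tag{A.3}$$
Note also that $V(x)/x^2\to0$.

(i) Let $\tau(x)\to0$, fix $K$, and put $x_n=\sup\{x:nV(x)\ge Kx^2\}$. Then $x_n\to\infty$. Since $V$ is non-decreasing and right-continuous, $nV(x_n)=Kx_n^2$. So (A.3) gives $\limsup_n\mathbb P(R_n>2/K)\le4/K$, and $R_n\to0$ in probability.

Conversely, let $\tau(x_l)\ge\delta>0$ with $x_l\to\infty$, and put $n_l=\lceil1/\bar\nu(x_l)\rceil$. With probability tending to $e^{-1}$, exactly one jump in $(0,n_l]$ has modulus above $x_l$. Independently, by Markov's inequality, $Q_{n_l}(x_l)\le4x_l^2/\delta$ with probability at least $1/2$ for large $l$. On the intersection of these events, $R_{n_l}\ge(1+4/\delta)^{-1}$.

(ii) Choose $x_l\to\infty$ and $K_l\to\infty$ with $K_l\tau(x_l)\to0$. Apply (A.3) with $n_l=\lceil K_lx_l^2/V(x_l)\rceil$.

(iii) Let $\tau\ge\delta>0$ eventually. Fix $K$ and put $x_n=\inf\{x\ge1:n\bar\nu(x)\le K\}$. Then $x_n\to\infty$ and, for large $n$,
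$$n\bar\nu(x_n)\le K\le n\nu(\{|y|\ge x_n\}).$$
With probability at least $1-e^{-K}$, some jump in $(0,n]$ has modulus at least $x_n$. On this event,
$$1/R_n\le\#\{t\in(0,n]:|j_t|>x_n\}+Q_n(x_n)/x_n^2 .$$
The right side has mean at most $K(1+1/\delta)$. Since $K$ is arbitrary, the claim follows. ∎

**Proposition A.4.** *Let $\mathbb EL_1^2=\infty$ and $u\in(0,1)$. Almost surely there are integers $n_l\to\infty$ and numbers $v_l>0$ such that $C_{n_l}(k)/v_l\to\gamma^{[u]}(k)$ for all $k\ge0$.*

*Proof.* We show that infinitely often a single jump with phase close to $u$ dominates the whole sample. The domination phenomenon is that of Kesten (1971) and Erickson (1973).

*Step 1: truncated means.* Let $J$ be a generic large jump, and put $M(x)=\mathbb E(J^2\wedge x)$. Both $M(x)$ and $x/M(x)$ are non-decreasing, $M(1)=1$, and $M(x)\to\infty$. The variables $(J^2\wedge x)/M(x)$ have mean one, tend to zero as $x\to\infty$, and are bounded by $J^2/M(J^2)$. By dominated convergence this bound cannot be integrable, that is,
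$$\mathbb E[J^2/M(J^2)]=\infty. \tag{A.4}$$

Write $X_j=e^AX_{j-1}+Z_j$ with iid $Z_j=Z_j'+Z_j''$, where $Z_j'$ is driven by $L'$ and $Z_j''$ by the large jumps. If $(0,1]$ contains the large jumps $J_1,\dots,J_N$, then $|Z_1''|^2\wedge x\le\mathfrak CN\sum_i(J_i^2\wedge x)$. Since $N$ and $Z_1'$ have finite second moments, $\xi_j=1+|Z_j|^2$ satisfies $\mathbb E(\xi_1\wedge x)\le\mathfrak CM(x)$ for $x\ge1$.

*Step 2: a divergent series.* Fix an integer $l$ with $1/l<\min(u,1-u)$, and put $S_k=l(\xi_1+\dots+\xi_k)$. Then
$$\mathbb P(S_k\ge x)\le\mathbb E(S_k\wedge x)/x\le\mathfrak ClkM(x)/x,\qquad x\ge1 .$$
Let $\bar F(x)=\mathbb P(J^2>x)$. We claim that $\sum_{k\ge1}\bar F(S_k)=\infty$ almost surely.

Otherwise the sum is bounded on an event $\Omega_0$ of positive probability. Put $k(x)=\lfloor\eta x/M(x)\rfloor$, where $\eta>0$ is so small that $\mathbb P(S_{k(x)}\ge x)\le\mathbb P(\Omega_0)/2$ for all $x\ge1$. By Fubini's theorem,
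$$\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_k\bar F(S_k)\Big]=\int\mathbb E\big[\mathbf 1_{\Omega_0}\#\{k\ge1:S_k<x\}\big]\,\mathbb P(J^2\in dx)\ge\frac{\mathbb P(\Omega_0)}2\,\mathbb E\,k(J^2).$$
The right side is infinite by (A.4), a contradiction. As $\bar F(S_k)$ is non-increasing in $k$, the series also diverges when restricted to $k\in l\mathbb N$.

*Step 3: dominant jumps.* Fix $K$ with $\mathbb P(|Z_1'|\le K)>0$. For $k\in l\mathbb N$, let $E_k$ be the event that

- the interval $(k,k+l]$ contains exactly one large jump;
- its time $t$ and size $J$ satisfy $|k+1-t-u|\le1/l$ and $J^2>S_k$;
- $|Z'_{k+1}|,\dots,|Z'_{k+l}|\le K$.

The event $E_k$ is determined by the increments of $L$ up to time $k+l$. Given the increments up to time $k$, its probability is $\pi_l\bar F(S_k)$ with a constant $\pi_l>0$. By Lévy's conditional Borel-Cantelli lemma, almost surely infinitely many $E_k$ occur.

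On $E_k$, for $1\le j\le k+l$,
$$Y_j-Jg(j-t)=\mathbf c^\top e^{Aj}X_0+\sum_{i=1}^j\mathbf c^\top e^{A(j-i)}\big(Z_i\mathbf 1_{\{i\le k\}}+Z_i'\mathbf 1_{\{i>k\}}\big).$$
Suppose also that $k\ge|X_0|^2+lK^2$. Since $k\le S_k/l$, Young's convolution inequality gives
$$\sum_{j=1}^{k+l}\big(Y_j-Jg(j-t)\big)^2\le\mathfrak C\big(|X_0|^2+S_k/l+lK^2\big)\le\mathfrak CJ^2/l,$$
with $\mathfrak C$ independent of $k$ and $l$. Both $g$ and $g'$ decay exponentially on $(0,\infty)$. Hence $(J^{-1}Y_j\mathbf 1_{\{1\le j\le k+l\}})_{j\in\mathbb Z}$ lies within $\ell^2$-distance $\mathfrak Cl^{-1/2}$ of $(g(u+j-k-1))_{j\in\mathbb Z}$.

For every large $l$, choose one such $k$ and put $n_l=k+l$ and $v_l=J^2$. The assertion follows from the Cauchy-Schwarz inequality. ∎
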